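\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}

\begin{document}

\title{Internal Regret with Partial Monitoring\\
A Short Proof of the Optimal Rate by Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Perchet proved that a decision maker who observes only random signals, in any
finite repeated game, can keep his average internal regret at stage $n$ below
$O(n^{-1/3})$ with high probability. We give a short proof of this theorem.

Linear programming duality provides finitely many mixed actions, each with a
lower bound on its payoff that is linear in the law of the signals, and the
largest of these bounds is exactly the benchmark of the regret. It is then
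enough to run regret matching on estimates of the bounds. Neither calibration
nor any decomposition into cells is needed.

\bigskip

\textsl{Key Words:} Repeated games, Internal regret, Partial monitoring,
Linear programming duality, Regret matching
\end{abstract}

External regret, which goes back to Hannan \cite{Hannan}, compares the payoff
of a decision maker with that of the best constant action. Internal regret
makes this comparison separately on the stages where each action was used.
When the moves of Nature are observed, Foster \& Vohra \cite{FV} and Hart \&
Mas-Colell \cite{HM} control it at the rate $n^{-1/2}$ with the approachability
argument of Blackwell \cite{Blackwell}.

With partial monitoring, only a random signal is observed. The most that can be
estimated is then the \textsl{flag}, \textsl{i.e.}\ the list of the laws of the
signal under each action. If payoffs are linear functions of the flag, they can
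be estimated too and passed to a full monitoring algorithm, as in Piccolboni \&
Schindelhauer \cite{PS} and Cesa-Bianchi, Lugosi \& Stoltz \cite{CLS}; the
latter obtained the rate $n^{-1/3}$ and an example where it cannot be improved.
For arbitrary signals, Rustichini \cite{Rustichini} took as a benchmark the best
payoff that can be guaranteed given the average flag, and Lugosi, Mannor \&
Stoltz \cite{LMS} reached it at the rate $n^{-1/5}$. The corresponding internal
regret is due to Lehrer \& Solan \cite{LS}.

\medskip

Perchet \cite{Perchet} bounded this internal regret at the optimal rate
$n^{-1/3}$. His proof uses normal fans and fiber polytopes to cut the set of
flags into polytopes with a common best response. It refines them into a
Laguerre diagram, runs a calibrated forecaster on that diagram, turns
calibration scores into distances to the cells, and turns these distances into
regret by a Lipschitz property of the worst compatible payoff. Three separate
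deviation bounds are combined along the way.

Later work goes through approachability. Mannor, Perchet \& Stoltz \cite{MPS}
treat internal regret by means of a piecewise linear decomposition of set-valued
payoffs, at the rate $n^{-1/5}$, and Kwon \& Perchet \cite{KP} brought this line
of argument to the rate $n^{-1/3}$. The idea closest to ours is in Lattimore
\cite{Lattimore}. He deduces from linear programming that the benchmark is
piecewise linear and runs mirror descent over its pieces. His actions and
estimators are found by solving a convex program at each stage, and his bounds
concern the expected external regret.

\medskip

We reprove the main theorem of \cite{Perchet} as Theorem \ref{main}. The proof
rests on one observation, Proposition \ref{dual}: the linear pieces of the
benchmark can be chosen so that each one lies below the true payoff of some
mixed action, against \textsl{every} move of Nature. The decision maker may
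therefore treat these pieces as if they were his payoffs, and he never needs to
know where an action is a best response. The remaining tools are classical. We
use without proof three textbook facts, stated where they are needed: the
existence of a stationary law for a finite Markov chain, linear programming
duality, and the decomposition of a polyhedron into a polytope and a cone.

Section 1 proves the one inequality that we need from full monitoring. Section 2
contains the model, the duality argument and the theorem. Section 3 explains how
the same proof covers the variants considered in \cite{Perchet}.

\section{Full monitoring}

For a finite set $\mathcal{L}$, of cardinality $L$, we write
$\Delta(\mathcal{L})$ for the set of probabilities on $\mathcal{L}$. Vectors and
matrices carry the Euclidean inner product and norm, and $A^+$ is the entrywise
positive part of $A$.

Every nonnegative $L\times L$ matrix $A$ has an \textsl{invariant measure},
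\textsl{i.e.}\ some $\lambda\in\Delta(\mathcal{L})$ such that
\begin{equation}\label{invariant}
\sum_{l,k\in\mathcal{L}}\lambda(l)A^{lk}\big(v^k-v^l\big)=0,
\qquad\forall v\in\mathbb{R}^L.
\end{equation}
Indeed, for $c>0$ large enough there is a stochastic matrix $P$ with
off-diagonal entries $A^{lk}/c$. It has a stationary law $\lambda=\lambda P$,
and the sum above equals $c\,\lambda(Pv-v)=0$.

The next lemma is the usual estimate for regret matching.

\begin{lemma}[Foster \& Vohra \cite{FV}, Hart \& Mas-Colell \cite{HM}]
\label{matching}
Let $G_0=0$. For $n\geq1$, let $\lambda_n$ be an invariant measure of
$G_{n-1}^+$, let $v_n\in\mathbb{R}^L$ be arbitrary, and set
\begin{equation}\label{update}
g_n^{lk}=\lambda_n(l)\big(v_n^k-v_n^l\big),\qquad G_n=G_{n-1}+g_n.
\end{equation}
Then every entry of $G_n$ is at most $\big(\sum_{m=1}^n\|g_m\|^2\big)^{1/2}$.
\end{lemma}
\textbf{Proof.} Equation (\ref{invariant}) gives
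$\langle G_{n-1}^+,g_n\rangle=0$. Since $(a+b)^+\leq|a^++b|$ for all real $a,b$,
\[
\|G_n^+\|^2\leq\|G_{n-1}^++g_n\|^2=\|G_{n-1}^+\|^2+\|g_n\|^2,
\]
and the claim follows by induction. \hfill$\Box$

\section{Partial monitoring}

\subsection{Definitions}

The decision maker and Nature have finite action sets $\mathcal{I}$ and
$\mathcal{J}$, and $\mathcal{S}$ is a finite set of signals; their cardinalities
are $I$, $J$ and $S$. At stage $n$ the two players simultaneously choose $i_n$
and $j_n$. The decision maker earns $\rho_n=\rho(i_n,j_n)$, but he is only told
a signal $s_n$ drawn from $s(i_n,j_n)\in\Delta(\mathcal{S})$. He knows the
mappings $\rho$ and $s$, which are extended multilinearly to mixed actions.
Nature may use everything that happened before stage $n$. We rescale payoffs so
that $|\rho|\leq1$.

The flag of $y\in\Delta(\mathcal{J})$ is
$\mathbf{s}(y)=\big(s(i,y)\big)_{i\in\mathcal{I}}\in\mathbb{R}^{I\times S}$; its
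coordinates are nonnegative and add up to $I$. Let
$\mathcal{F}=\mathbf{s}(\Delta(\mathcal{J}))$, which is convex, and
$f_n=\mathbf{s}(j_n)$. For $x\in\Delta(\mathcal{I})$ and $f\in\mathcal{F}$, put
\[
W(x,f)=\min\big\{\rho(x,y);\ y\in\Delta(\mathcal{J}),\ \mathbf{s}(y)=f\big\}.
\]

As in \cite{Perchet}, a strategy comes with a finite set of \textsl{types} and a
mixed action $x(l)$ for each type $l$. At stage $n$ it selects a type $l_n$ at
random and then draws $i_n$ from $x(l_n)$. Let $N_n(l)=\{m\leq n;\ l_m=l\}$, and
let $\bar f_n(l)$ and $\bar\rho_n(l)$ be the averages of $f_m$ and $\rho_m$ over
this set.

\begin{definition}[Lehrer \& Solan \cite{LS}, Perchet \cite{Perchet}]
The internal regret of type $l$ is
\[
\mathcal{R}_n(l)=\sup_{x\in\Delta(\mathcal{I})}W\big(x,\bar f_n(l)\big)-\bar\rho_n(l),
\]
or $0$ if $N_n(l)$ is empty. A strategy is internally consistent if, against
every strategy of Nature and for every type $l$, almost surely
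$\limsup_n\frac{|N_n(l)|}{n}\mathcal{R}_n(l)\leq0$.
\end{definition}

\subsection{Linear lower bounds on payoffs}

Think of $u\in\mathbb{R}^{I\times S}$ as a fictitious payoff $\langle u,f\rangle$
that depends on Nature only through the flag. We look for fictitious payoffs
that never overstate the true ones and still attain the benchmark.

\begin{proposition}\label{dual}
There is a finite family
$\big\{(x(l),u(l))\in\Delta(\mathcal{I})\times\mathbb{R}^{I\times S};\
l\in\mathcal{L}\big\}$ such that
\begin{align}
\langle u(l),\mathbf{s}(j)\rangle&\leq\rho(x(l),j),
&&\forall l\in\mathcal{L},\ \forall j\in\mathcal{J},\label{below}\\
\max_{k\in\mathcal{L}}\,\langle u(k),f\rangle&=\sup_{x\in\Delta(\mathcal{I})}W(x,f),
&&\forall f\in\mathcal{F}.\label{tight}
\end{align}
\end{proposition}
\textbf{Proof.} Consider the polyhedron
\[
Q=\big\{(x,u)\in\Delta(\mathcal{I})\times\mathbb{R}^{I\times S};\
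\langle u,\mathbf{s}(j)\rangle\leq\rho(x,j),\ \forall j\in\mathcal{J}\big\},
\]
and let $f\in\mathcal{F}$. If $y\geq0$ and $\sum_jy_j\mathbf{s}(j)=f$, adding up
the coordinates shows that $\sum_jy_j=1$, so this last constraint can be dropped
from the definition of $W$. The duality theorem (Schrijver \cite{Schrijver},
Chapter 7) states that
$\min\{\langle c,y\rangle;\ y\geq0,\ By=f\}=\max\{\langle u,f\rangle;\ B^Tu\leq c\}$
when the minimum exists. Here it reads
\begin{equation}\label{duality}
W(x,f)=\max\big\{\langle u,f\rangle;\ u\text{ such that }(x,u)\in Q\big\}.
\end{equation}
Hence $\sup_xW(x,f)$, which is at most $1$, is the supremum over $Q$ of the
linear form $(x,u)\mapsto\langle u,f\rangle$.

Like every nonempty polyhedron, $Q$ is the sum of a convex cone and of the
convex hull of finitely many of its points (\cite{Schrijver}, Chapter 7). Call
these points $(x(l),u(l))$; they do not depend on $f$, and they satisfy
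(\ref{below}). A linear form that is bounded above on $Q$ is nonpositive on the
cone, so it is maximal at one of these points. This gives (\ref{tight}).
\hfill$\Box$

\subsection{Optimal algorithm}

The types are the elements of $\mathcal{L}$, together with an exploration type
$0$ for which $x(0)$ is uniform on $\mathcal{I}$. Let $\gamma_n=n^{-1/3}$ and
$G_0=0\in\mathbb{R}^{L\times L}$. At stage $n$, the strategy $\sigma$ does the
following.
\begin{itemize}
\item[i)] Compute an invariant measure $\lambda_n\in\Delta(\mathcal{L})$ of
$G_{n-1}^+$.
\item[ii)] Select $l_n=0$ with probability $\gamma_n$, and $l_n=l\in\mathcal{L}$
with probability $(1-\gamma_n)\lambda_n(l)$. Draw $i_n$ from $x(l_n)$ and
observe $s_n$.
\item[iii)] With $\xi_n=\mathbf{1}_{\{l_n=0\}}$, obtain $G_n$ from (\ref{update})
using
\[
v_n^k=(1-\gamma_n)\,\frac{I\xi_n}{\gamma_n}\,u(k)^{i_n,s_n},\qquad k\in\mathcal{L}.
\]
\end{itemize}
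Step iii) is the usual importance weighting, see Auer, Cesa-Bianchi, Freund \&
Schapire \cite{ACFS} or \cite{CLS}. Our bound involves the constant
\[
K=2\sqrt{L}\,\Big(1+I\max_{k\in\mathcal{L}}\|u(k)\|_\infty\Big),
\]
which, like $L$, depends only on the game.

\begin{theorem}[Perchet \cite{Perchet}]\label{main}
There is an internally consistent strategy, namely $\sigma$, such that for every
strategy of Nature, every $n\geq1$ and every $\delta\in(0,1)$, with probability
at least $1-\delta$,
\[
\max_{l\in\mathcal{L}\cup\{0\}}\frac{|N_n(l)|}{n}\mathcal{R}_n(l)
\leq\frac{K}{n^{1/3}}\left(4+6\sqrt{\ln\frac{L(L+1)}{\delta}}\right).
\]
\end{theorem}

This gives the bound
$O\big(n^{-1/3}\sqrt{\ln(1/\delta)}+n^{-2/3}\ln(1/\delta)\big)$ of
\cite{Perchet}. Note that $\sigma$ depends neither on the horizon nor on
$\delta$.

\medskip

\noindent\textbf{Proof.} For a type $l$ and $k\in\mathcal{L}$, let
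\[
r_m^{lk}=\mathbf{1}_{\{l_m=l\}}\big(\langle u(k),f_m\rangle-\rho_m\big),
\]
and put $g_m^{0k}=0$. The choice of $K$ ensures that $|r_m^{lk}|\leq K$ and
$\|g_m\|\leq K\xi_m/\gamma_m$. By (\ref{tight}),
\begin{equation}\label{regret}
|N_n(l)|\,\mathcal{R}_n(l)=\max_{k\in\mathcal{L}}\sum_{m=1}^nr_m^{lk}.
\end{equation}
It is enough to show that, for each pair $(l,k)$ and each $t>0$,
\begin{equation}\label{goal}
\mathbb{P}\Big(\sum_{m=1}^nr_m^{lk}>Kn^{2/3}(4+6t)\Big)\leq e^{-t^2}.
\end{equation}
A union bound over the $L(L+1)$ pairs then gives the inequality of the theorem,
and the Borel--Cantelli lemma with $\delta=n^{-2}$ gives consistency. We may
assume that $t\leq n^{1/3}$, because the sum in (\ref{goal}) never exceeds $Kn$.

\medskip

\textsl{The estimated regret dominates the true one on average.} Let
$\mathbb{E}_m$ be the expectation given $j_m$ and all that happened before stage
$m$. Under this conditioning, the event $\{\xi_m=1,\,i_m=i,\,s_m=s\}$ has
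probability $\gamma_mf_m^{i,s}/I$, so
$\mathbb{E}_m[v_m^k]=(1-\gamma_m)\langle u(k),f_m\rangle$. For $l\in\mathcal{L}$,
inequality (\ref{below}) therefore yields
\[
\mathbb{E}_m\big[r_m^{lk}-g_m^{lk}\big]
=(1-\gamma_m)\lambda_m(l)\big(\langle u(l),f_m\rangle-\rho(x(l),j_m)\big)\leq0.
\]
Type $0$ has probability $\gamma_m$, so for every type $l$,
\begin{equation}\label{drift}
\mathbb{E}_m\big[r_m^{lk}-g_m^{lk}\big]\leq K\gamma_m.
\end{equation}

\medskip

\textsl{The estimated regret is small.} By Lemma \ref{matching} (or trivially if
$l=0$),
\[
\sum_{m=1}^ng_m^{lk}\leq Kn^{1/3}\Big(\sum_{m=1}^n\xi_m\Big)^{1/2}
\leq K\Big(n^{2/3}+\sum_{m=1}^n\xi_m\Big).
\]
Consequently,
\begin{equation}\label{reduction}
\sum_{m=1}^nr_m^{lk}\leq K\Big(n^{2/3}+\sum_{m=1}^nZ_m\Big),
\quad\text{where}\quad Z_m=\frac{r_m^{lk}-g_m^{lk}}{K}+\xi_m.
\end{equation}

\medskip

\textsl{A single deviation bound.} We apply Bernstein's exponential method to
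the $Z_m$. By (\ref{drift}) and since $|Z_m|\leq1+2\xi_m/\gamma_m$, for $m\leq n$,
\[
\mathbb{E}_m[Z_m]\leq2\gamma_m,\qquad|Z_m|\leq3n^{1/3},\qquad
\mathbb{E}_m[Z_m^2]\leq5+\frac{4}{\gamma_m}\leq9n^{1/3}.
\]
Take $\eta=t/(3n^{2/3})$, so that $|\eta Z_m|\leq1$. As $e^z\leq1+z+z^2$ on
$[-1,1]$,
\[
\mathbb{E}_m\big[e^{\eta Z_m}\big]\leq\exp\big(2\eta\gamma_m+t^2/n\big).
\]
Conditioning successively and using $\sum_{m\leq n}\gamma_m\leq\frac32n^{2/3}$,
we get $\mathbb{E}\big[\exp(\eta\sum_{m\leq n}Z_m)\big]\leq e^{t+t^2}$. By
Markov's inequality, with probability at least $1-e^{-t^2}$,
\[
\sum_{m=1}^nZ_m\leq\frac{t+2t^2}{\eta}=n^{2/3}(3+6t).
\]
Together with (\ref{reduction}), this proves (\ref{goal}). \hfill$\Box$

\medskip

The matrix $G_n$ changes only at exploration stages, and each change requires
one stationary law of a chain with $L$ states. As in \cite{Perchet}, the cost of
a stage is thus polynomial in $L$; we do not claim that $L$ is polynomial in the
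size of the game.

\section{Concluding remarks}

The proof of Theorem \ref{main} is complete. We now check that it does not
depend on our conventions, and that it also gives the two companion bounds of
\cite{Perchet}.

\subsection{The choice of types}

\textsl{Merging types.} Let $\mathcal{A}$ be a set of types. By (\ref{tight}),
the cumulative regret on the stages whose type is in $\mathcal{A}$ equals
$\max_k\sum_{l\in\mathcal{A}}\sum_{m\leq n}r_m^{lk}$, which is at most
$\sum_{l\in\mathcal{A}}|N_n(l)|\mathcal{R}_n(l)$ by (\ref{regret}). Up to a
factor $L+1$, the bound therefore still holds when types with the same mixed
action are identified. Taking all the types together, it holds for the external
regret, so the exponent $1/3$ is optimal by the example in \cite{CLS}.

\medskip

\textsl{Prescribing the mixed actions.} By (\ref{tight}) and (\ref{duality}),
the family $\{x(l);\ l\in\mathcal{L}\}$ contains a maximizer of $W(\cdot,f)$ for
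each $f\in\mathcal{F}$. Conversely, the $x(l)$ can be taken in any finite set $X$
with this property, such as the one of \cite{Perchet}. Indeed, apply the last
paragraph of the proof of Proposition \ref{dual} to each polyhedron
$Q\cap(\{x\}\times\mathbb{R}^{I\times S})$, $x\in X$, and collect the points
obtained.

\medskip

\textsl{Removing type $0$.} In \cite{Perchet}, exploration has no type of its
own: a stage of type $l$ uses a perturbation of $x(l)$. To follow this
convention, draw $l_n$ from $\lambda_n$ and an independent Bernoulli variable
$\xi_n$ of mean $\gamma_n$, and play $x(0)$ instead of $x(l_n)$ when $\xi_n=1$.
Exploration adds at most $K\gamma_m$ to $\mathbb{E}_m[r_m^{lk}]$, so
(\ref{drift}) remains true and the rest of the proof is unchanged.

\subsection{Outcome dependent signals}

If $s(i,j)$ does not depend on $i$, there is no need to explore. Draw $l_n$ from
$\lambda_n$ and take $v_n^k=\sum_{i\in\mathcal{I}}u(k)^{i,s_n}$, whose
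conditional mean is $\langle u(k),f_n\rangle$. Now $\|g_m\|\leq K$, so
$G_n^{lk}\leq K\sqrt n$, while $Z_m=(r_m^{lk}-g_m^{lk})/K$ satisfies
$\mathbb{E}_m[Z_m]\leq0$ and $|Z_m|\leq2$. For $t\leq\sqrt n$, the last step of
the proof with $\eta=t/(2\sqrt n)$ gives $\sum_{m\leq n}Z_m\leq4t\sqrt n$ with
probability at least $1-e^{-t^2}$; for larger $t$ this is trivial. Hence, with
probability at least $1-\delta$,
\[
\max_{l\in\mathcal{L}}\frac{|N_n(l)|}{n}\mathcal{R}_n(l)
\leq\frac{K}{\sqrt n}\left(1+4\sqrt{\ln\frac{L^2}{\delta}}\right).
\]

\subsection{The compact case}

Suppose that Nature chooses a payoff vector and a flag, as a point of a given
polytope in $[-1,1]^I\times\Delta(\mathcal{S})^I$. Let $\mathcal{J}$ index the
vertices of this polytope. Her choice at stage $n$ is then
$\big(\rho(\cdot,y_n),\mathbf{s}(y_n)\big)$ for some
$y_n\in\Delta(\mathcal{J})$. Inequality (\ref{below}) extends to
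$\Delta(\mathcal{J})$ by linearity, so Theorem \ref{main} and its proof hold
with $y_n$ in place of $j_n$.

\begin{thebibliography}{99}

\bibitem{ACFS} P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~E. Schapire.
The nonstochastic multiarmed bandit problem.
\textsl{SIAM J. Comput.}, 32:48--77, 2002.

\bibitem{Blackwell} D.~Blackwell.
An analog of the minimax theorem for vector payoffs.
\textsl{Pacific J. Math.}, 6:1--8, 1956.

\bibitem{CLS} N.~Cesa-Bianchi, G.~Lugosi and G.~Stoltz.
Regret minimization under partial monitoring.
\textsl{Math. Oper. Res.}, 31:562--580, 2006.

\bibitem{FV} D.~P. Foster and R.~V. Vohra.
Regret in the on-line decision problem.
\textsl{Games Econom. Behav.}, 29:7--35, 1999.

\bibitem{Hannan} J.~Hannan.
Approximation to Bayes risk in repeated play.
In \textsl{Contributions to the Theory of Games III}, pages 97--139.
Princeton University Press, 1957.

\bibitem{HM} S.~Hart and A.~Mas-Colell.
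A simple adaptive procedure leading to correlated equilibrium.
\textsl{Econometrica}, 68:1127--1150, 2000.

\bibitem{KP} J.~Kwon and V.~Perchet.
Online learning and Blackwell approachability with partial monitoring: optimal
convergence rates.
In \textsl{Proceedings of AISTATS}, PMLR 54:604--613, 2017.

\bibitem{Lattimore} T.~Lattimore.
Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret.
arXiv:2202.10997, 2022.

\bibitem{LS} E.~Lehrer and E.~Solan.
Learning to play partially-specified equilibrium. Manuscript, 2007.

\bibitem{LMS} G.~Lugosi, S.~Mannor and G.~Stoltz.
Strategies for prediction under imperfect monitoring.
\textsl{Math. Oper. Res.}, 33:513--528, 2008.

\bibitem{MPS} S.~Mannor, V.~Perchet and G.~Stoltz.
Set-valued approachability and online learning with partial monitoring.
\textsl{J. Mach. Learn. Res.}, 15:3247--3295, 2014.

\bibitem{Perchet} V.~Perchet.
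Internal regret with partial monitoring: calibration-based optimal algorithms.
\textsl{J. Mach. Learn. Res.}, 12:1893--1921, 2011. arXiv:1102.4442.

\bibitem{PS} A.~Piccolboni and C.~Schindelhauer.
Discrete prediction games with arbitrary feedback and loss.
In \textsl{Proceedings of COLT}, pages 208--223, 2001.

\bibitem{Rustichini} A.~Rustichini.
Minimizing regret: the general case.
\textsl{Games Econom. Behav.}, 29:224--243, 1999.

\bibitem{Schrijver} A.~Schrijver.
\textsl{Theory of Linear and Integer Programming}. Wiley, 1986.

\end{thebibliography}

\end{document}
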